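\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hsp}{\mathsf H}
\newcommand{\Hm}{\mathsf H_m}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Spectral Limits of Mesh-Uniform Stability\\ in Functional Flow Matching}
\author{Claude}
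\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional flow matching samples random functions by integrating a learned
velocity field on finitely many observations. Its Wasserstein error bounds
contain a Gr\"onwall factor, which is assumed to stay bounded as the mesh is
refined. For which sources and targets can this assumption be met, if the
interpolation, architecture, and sensors may all be chosen freely? We show
that the reachable targets are exactly the bi-Lipschitz images of the source,
and we classify Gaussian measures under this relation. Two Gaussians are
bi-Lipschitz equivalent if and only if their ordered covariance eigenvalues
are comparable, and no nonlinear map has smaller distortion than the best
linear one. A one-sided Lipschitz bound also suffices for the error analysis,
but leads to a different answer, because variance in coarse modes can then be
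folded into fine modes. For targets with independent uniform coefficients, we
determine the optimal Gr\"onwall factor up to universal constants in terms of
partial products of eigenvalues. For Gaussian targets, widening a fine mode
by a factor $\lambda$ costs a factor $\lambda^2$ in coarser modes, and this
exponent is sharp. Folding enlarges the class of reachable Gaussians precisely
when the source spectrum is not doubling. For mismatched power-law spectra,
we obtain the sharp tradeoff between stability and accuracy.
\end{abstract}

\section{Introduction}

Functional flow matching transports a source law $\mu_0$ on a Hilbert space
to a target law $\mu_1$ along a learned ODE \cite{kerrigan}. An implementation
sees a function only through a finite-rank reconstruction $A_m$. Shikhman
\cite[Section~8]{shikhman} bounds the error of the law $\widehat\mu_m$
generated by a learned field $\widehat v_m$ as follows:
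\begin{equation}
\label{eq:source}
 W_2(\widehat\mu_m,\mu_1)
 \le \text{sensing error}+e^{\Lambda}\,(\text{excess risk})^{1/2},
 \qquad
 \int_0^1\Lip\widehat v_m(t,\cdot)\dd t\le\Lambda .
\end{equation}
Consistency follows if the two errors vanish while $\Lambda$ stays bounded.
The convergence theorem for population flows in \cite[Section~6]{shikhman}
has a hypothesis of the same form. The explicit sampling rate in that paper
concerns a Gaussian target whose covariance is a multiple of the source
covariance.

We ask when small error and bounded $\Lambda$ are compatible at all. Let
$\Lambda^\star$ be the least mesh-uniform exponent over \emph{all} sequences
of velocity fields whose generated laws converge to $\mu_1$. A lower bound
on $\Lambda^\star$ cannot be avoided by changing the coupling, the schedule,
or the network. For Gaussian laws with principal standard deviations
$\sigma_1\ge\sigma_2\ge\cdots$ and $\tau_1\ge\tau_2\ge\cdots$, we prove
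\[
 \sup_k\abs{\log\frac{\tau_k}{\sigma_k}}
 \le\Lambda^\star\le
 \sup_k\abs{\log\frac{\tau_k}{\sigma_k}}+2+\frac\pi2 .
\]

This is the answer that linear fields suggest, but the obvious explanation
for it is false. A $b$-Lipschitz transport between Gaussians need not satisfy
$\tau_k\le b\sigma_k$, even up to a constant. For every $\lambda\ge1$, we wind
the planar Gaussian with standard deviations $(\lambda^2,1/\lambda)$ exactly
onto the standard Gaussian, with a universal Lipschitz constant. The lower
bound above holds for a topological reason, and it depends on controlling
the inverse flow.

The proof of \eqref{eq:source} does not need that control. It works with a
one-sided Lipschitz bound, and flows with such a bound can converge to
noninvertible maps. We therefore study both forms of stability.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2.1em,itemsep=2pt]
 \item \textbf{Reachable laws.}
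 For arbitrary source and target, mesh-uniformly stable samplers reach
 exactly the bi-Lipschitz images of the source. With one-sided stability they
 reach exactly its Lipschitz images, with no loss in the constant. Neither
 class depends on the reconstructions (Theorem~\ref{thm:reach}).
 \item \textbf{Gaussian rigidity.}
 Linear maps are optimal among bi-Lipschitz transports between Gaussians
 (Theorem~\ref{thm:rigid}). For $\sigma_k=k^{-\alpha}$ and
 $\tau_k=k^{-\beta}$ with $\alpha\ne\beta$, the least Gr\"onwall factor at
 accuracy $\eps$ has order $\eps^{-\abs{\alpha-\beta}/(\beta-1/2)}$
 (Proposition~\ref{prop:power}).
 \item \textbf{The cost of folding.}
 For targets with uniform coefficients, volume is the only obstruction to
 one-sided stability (Theorem~\ref{thm:box}). Gaussian targets obey a stronger
 inequality, in which each widened mode is charged twice
 (Theorem~\ref{thm:square}). We find the optimal constant for two modes up to
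 a universal factor (Theorem~\ref{thm:plane}), and we characterize the sources
 for which nonlinear maps reach new Gaussians (Theorem~\ref{thm:doubling}).
\end{enumerate}

\section{Related Work}

The closest results concern particular interpolations. Chen and
Vanden-Eijnden \cite{chen-scale} consider independent Gaussian endpoints with
commuting covariances $C_0,C_1$ and scalar schedules. They show that the drift
stays bounded near time zero when $C_1C_0^{-1}$ is bounded and blows up
otherwise, and they identify the corresponding stiffness at time one. Chen,
Vanden-Eijnden, and Xu \cite{chen-lip} optimize scalar schedules and obtain
Lipschitz constants logarithmic in the variance ratio. These Gaussian drifts
are linear. Our lower bounds cover every nonlinear field, including fields
that match the target only in the limit. St\'ephanovitch \cite{steph} gives
dimension-free one-sided and two-sided upper bounds for canonical drifts.

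Cornish, Caterini, Deligiannidis, and Doucet \cite{cornish} show that the
bi-Lipschitz constants of a consistent sequence of normalizing flows diverge
when the supports are not homeomorphic. That criterion does not distinguish
nondegenerate Gaussians. Iske and Sch\"onlieb \cite{iske} prove approximation
by bi-Lipschitz flows whose constants may depend on the accuracy. Existence of
a $1$-Lipschitz transport defines Gromov's Lipschitz order \cite{gromov}, which
Kazukawa and Shioya \cite{kazukawa} use to study ellipsoids and anisotropic
Gaussian spaces. Caffarelli's theorem \cite{caffarelli} is the basic sufficient
condition for such a transport. Milman's comparison of diffusion spectra
\cite{milman} is a necessary one; see \cite{dudarov} for recent obstructions on
manifolds. We know of no earlier bi-Lipschitz classification of Gaussian
measures, nor of an unbounded gap between linear and nonlinear Lipschitz
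transport of Gaussians.

Several tools are borrowed. Lemma~\ref{lem:limit} is a standard compactness
fact, used in similar form in \cite{cornish,gromov}. Realizing maps by flows in
twice the dimension follows augmented neural ODEs \cite{zhang} and the
leapfrog lemma \cite{alexander,bezdek}. Rescaling a Lipschitz map at infinity
is familiar in nonlinear Banach space theory \cite{benyamini}, and the
Borsuk--Ulam argument is the usual one for nonlinear widths \cite{devore}.
Products of side lengths govern the folding of rectangles in Guth's work
\cite{guth}, with constants depending on the dimension. Our spiral combines
Shannon's folded curves \cite{shannon} with subtractive dithering
\cite{schuchman}.

\section{Setting and notation}

Throughout, $\Hsp$ is a separable infinite-dimensional real Hilbert space, the
laws $\mu_0,\mu_1$ have finite second moments, and $X_0\sim\mu_0$. As in
\cite{shikhman}, the reconstructions $A_m$ are bounded linear operators with
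finite-dimensional ranges $\Hm$, and $A_mx\to x$ for every $x$. They are
uniformly bounded, so $A_mX_0\to X_0$ in $L^2$. The letters $c,C$ denote
positive constants, universal unless stated otherwise.

\subsection{Samplers and stability exponents}

A Borel field $w:[0,1]\times\Hm\to\Hm$ is \emph{admissible} if
$\norm{w(t,0)}+\Lip w(t,\cdot)$ is integrable. Let $\Phi^w$ be its time-one
flow map. Write $\Lip_+g$ for the least $\ell\ge0$ such that
$\langle g(x)-g(y),x-y\rangle\le\ell\norm{x-y}^2$ for all $x,y$, and set
\[
 \Lambda(w)=\int_0^1\Lip w(t,\cdot)\dd t,
 \qquad
 \Lambda_+(w)=\int_0^1\Lip_+w(t,\cdot)\dd t\le\Lambda(w).
\]
Both exponents are unchanged by rescaling time and add under concatenation.
By Gr\"onwall's inequality,
\begin{equation}
\label{eq:gronwall}
 e^{-\Lambda(w)}\norm{x-y}\le\norm{\Phi^w(x)-\Phi^w(y)}
 \le e^{\Lambda_+(w)}\norm{x-y}.
\end{equation}
If $\widehat Z$ follows $w$ and $Z$ is any absolutely continuous path, then
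\[
 \frac{\mathrm d}{\mathrm dt}\|\widehat Z_t-Z_t\|
 \le\Lip_+w(t,\cdot)\,\|\widehat Z_t-Z_t\|+\|w(t,Z_t)-\dot Z_t\|.
\]
This is why $\Lambda_+$ can replace $\Lambda$ in \eqref{eq:source}.

A \emph{sampler} is a sequence of admissible fields $w_m$ on $\Hm$. It
generates the laws $\widehat\mu_m=\Law(\Phi^{w_m}(A_mX_0))$, and it is
\emph{consistent} if $W_2(\widehat\mu_m,\mu_1)\to0$. Early stopping is
included, since a field may vanish near time one. Define
\[
 \Lambda^\star=\inf\sup_m\Lambda(w_m),
 \qquad
 \Lambda_+^\star=\inf\sup_m\Lambda_+(w_m),
\]
with infima over consistent samplers and $\inf\emptyset=\infty$.

\subsection{Transport constants}

A \emph{transport} is a map $T:\supp\mu_0\to\Hsp$ with $T_\#\mu_0=\mu_1$. A map
has \emph{bounds $(a,b)$}, where $0\le a\le b<\infty$, if on its domain
\[
 a\norm{x-y}\le\norm{T(x)-T(y)}\le b\norm{x-y}.
\]
Let $L_+$ be the infimum of all $b$ for which some transport has bounds
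$(0,b)$. Let $L$ be the infimum of all $b\ge1$ for which some transport has
bounds $(1/b,b)$. By Kirszbraun's theorem, a Lipschitz map from a subset of
$\Hsp$ into $\Hsp$ extends to $\Hsp$ with the same Lipschitz constant.

\subsection{Gaussian laws}

Let $(e_k),(f_k)$ be orthonormal bases and let $(\sigma_k),(\tau_k)$ be
positive, nonincreasing, and square summable. With independent standard
normal variables $g_k$, put
\[
 \gamma_\sigma=\Law\Bigl(\sum_k\sigma_kg_ke_k\Bigr),\qquad
 \gamma_\tau=\Law\Bigl(\sum_k\tau_kg_kf_k\Bigr),\qquad
 \rho_k=\frac{\tau_k}{\sigma_k}.
\]
Source coordinates $x_k$ refer to $(e_k)$ and target coordinates $y_k$ to
$(f_k)$. By the min--max principle, the least norm of a linear transport is
$\sup_k\rho_k$, attained by $e_k\mapsto\rho_kf_k$ when it is finite.

The Cameron--Martin norm is $\abs x_\sigma=(\sum_kx_k^2/\sigma_k^2)^{1/2}$. Its
unit ball $K_\sigma$ is compact in $\Hsp$. For $X\sim\gamma_\sigma$, open $O$,
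and closed $F$, the Gaussian large deviation principle
\cite[Section~4.9]{bogachev} states that
\begin{equation}
\label{eq:ldp}
\begin{aligned}
 \liminf_{\eps\downarrow0}2\eps^2\log\Pp(\eps X\in O)
   &\ge-\inf_{x\in O}\abs x_\sigma^2,\\
 \limsup_{\eps\downarrow0}2\eps^2\log\Pp(\eps X\in F)
   &\le-\inf_{x\in F}\abs x_\sigma^2 .
\end{aligned}
\end{equation}
Our statements about Gaussian transport maps also hold in finite dimensions,
with the same proofs.

\section{From stable flows to transport maps}

A stable sampler has a limiting transport. Conversely, a fine mesh has many
directions that carry almost no variance, and a flow can use them to realize
any given transport.

\begin{lemma}[Limits of transports]
\label{lem:limit}
Let $T_j:\supp\nu_j\to\Hsp$ have bounds $(a,b)$. If $\nu_j\to\mu_0$ and
$(T_j)_\#\nu_j\to\mu_1$ weakly, then some transport from $\mu_0$ to $\mu_1$ has
bounds $(a,b)$.
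\end{lemma}

\begin{proof}
The couplings $\pi_j=(\mathrm{id},T_j)_\#\nu_j$ are tight, so a subsequence
converges to a coupling $\pi$ of $\mu_0$ and $\mu_1$. The closed condition
$a\norm{x-x'}\le\norm{y-y'}\le b\norm{x-x'}$ holds
$\pi_j\otimes\pi_j$-almost surely. It therefore holds for all
$(x,y),(x',y')\in\supp\pi$. Thus $\supp\pi$ is the graph of a map with bounds
$(a,b)$ on a dense subset of $\supp\mu_0$. Extend this map by continuity.
\end{proof}

\begin{theorem}[Reachable laws]
\label{thm:reach}
For all $\mu_0,\mu_1$ and all reconstructions $(A_m)$ as above,
\[
 \log L\le\Lambda^\star\le\log L+2+\frac\pi2,
 \qquad
 \Lambda_+^\star=\log\max\{1,L_+\}.
\]
\end{theorem}

\begin{proof}
The lower bounds follow from \eqref{eq:gronwall} and Lemma~\ref{lem:limit}.

For the upper bounds, note that $\dim\Hm\to\infty$. Fix an orthonormal basis
$(e_i)$, and let $P_m$ be the orthogonal projection onto
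$E_m=\operatorname{span}\{A_me_i:2i\le\dim\Hm\}$. For each $i$ we eventually
have $\norm{e_i-P_me_i}\le\norm{e_i-A_me_i}$, so $P_m\to I$ strongly. Write
$\Hm$ as the orthogonal sum of $E_m$, an isometric copy of $E_m$, and a
remainder. Our fields depend only on the first two components $(x,y)$ and
have no component in the remainder.

Let $T$ be a $b$-Lipschitz transport with $b\ge1$, extended to $\Hsp$. Put
$T_m=P_mT|_{E_m}$, $\xi_m=P_mX_0$, and $\zeta_m=T_m(\xi_m)$. Then
$\xi_m\to X_0$ and $\zeta_m\to T(X_0)$ in $L^2$. The flows below are uniformly
Lipschitz, so we may change their initial points by $o(1)$ in $L^2$. In
particular, we may replace $A_mX_0$ by $(\xi_m,0)$.

Suppose first that the transport has bounds $(1/b,b)$. Let $U$ be a
$b$-Lipschitz extension of its inverse, and put $U_m=P_mU|_{E_m}$. Run each of
the fields
\[
 \bigl(0,T_m(x)/b\bigr),\qquad (\log b)(-x,y),\qquad
 \bigl(-U_m(y)/b,0\bigr),\qquad \tfrac\pi2(y,-x)
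\]
for unit time, in this order. The total exponent is at most
$\log b+2+\pi/2$. The first three flows act by
\[
 (\xi_m,0)\mapsto(\xi_m,\zeta_m/b)\mapsto(\xi_m/b,\zeta_m)
 \mapsto\bigl((\xi_m-U_m(\zeta_m))/b,\ \zeta_m\bigr).
\]
Since $U_m(\zeta_m)\to X_0$ in $L^2$, the last point is $(0,\zeta_m)+o(1)$.
The fourth flow rotates it to $(\zeta_m,0)+o(1)$, which converges to $T(X_0)$.

For the one-sided bound, let $S_m=T_m/b$ and use
\[
 w(s,x,y)=\bigl(-x\tan s,\ 2\cos s\,S_m(x/\cos s)-y\cot s\bigr),
 \qquad \frac1{2m}\le s\le\frac\pi2-\frac1{2m}.
\]
If the components of two points differ by $p$ and $q$ in norm, the inner
product defining $\Lip_+$ is at most $-p^2\tan s+2pq-q^2\cot s\le0$. The curve
$(\xi_m\cos s,S_m(\xi_m)\sin s)$ solves the ODE and joins $(\xi_m,0)+o(1)$ to
$(0,\zeta_m/b)+o(1)$. Follow this flow by the rotation above, whose one-sided
exponent is zero, and by dilation by $b$, whose exponent is $\log b$.
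\end{proof}

\begin{remark}[Scope of the lower bounds]
Only weak convergence of the initial and generated laws was used in the lower
bounds. They also apply to consistent point-sensor reconstructions, to sources
clipped at growing radii, and to numerical solvers whose errors vanish.
\end{remark}

\section{Two-sided stability for Gaussian targets}

From now on $\mu_0=\gamma_\sigma$. Rescaling a transport at infinity replaces
the constraint on measures by a constraint on compact ellipsoids.

\begin{lemma}[Rescaling at infinity]
\label{lem:blow}
If a transport $T$ from $\gamma_\sigma$ to $\gamma_\tau$ has bounds $(a,b)$,
then some map $S:\Hsp\to\Hsp$ with bounds $(a,b)$ satisfies
$S(rK_\sigma)=rK_\tau$ for every $r\ge0$.
\end{lemma}

\begin{proof}
Let $X\sim\gamma_\sigma$, $Y=T(X)$, and $T_\eps(x)=\eps T(x/\eps)$. Then
$T_\eps$ has bounds $(a,b)$, and $T_\eps(\eps X)=\eps Y$. By compactness of the
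Cameron--Martin balls, a closed set disjoint from $rK_\tau$ is disjoint from
$r'K_\tau$ for some $r'>r$. The same holds for $\sigma$.

Fix $x\in rK_\sigma$ and $\delta>0$. Let $O$ be the open ball of radius
$\delta/b$ about $x$, and let $F=\{\dist(\cdot,rK_\tau)\ge\delta\}$. By
\eqref{eq:ldp}, $\Pp(\eps X\in O)>\Pp(\eps Y\in F)$ for small $\eps$. Hence
$T_\eps(O)\not\subset F$, which gives $\dist(T_\eps(x),rK_\tau)<2\delta$. Thus
$T_\eps(x)$ approaches the compact set $rK_\tau$. A diagonal argument gives
$\eps_j\downarrow0$ along which $T_{\eps_j}$ converges on a countable dense
subset of $\bigcup_rrK_\sigma$. This subset is dense in $\Hsp$. By the common
Lipschitz bound, $T_{\eps_j}$ converges everywhere, uniformly on compact sets.
The limit $S$ has bounds $(a,b)$, and $S(rK_\sigma)\subset rK_\tau$.

Now fix $y\in rK_\tau$. Let $O$ be the open $\delta$-ball about $y$, and let
$F=\{\dist(\cdot,rK_\sigma)\ge\delta\}$. For small $\eps$, \eqref{eq:ldp} gives
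$\Pp(\eps Y\in O)>\Pp(\eps X\in F)$, so $T_\eps^{-1}(O)\not\subset F$.
Therefore $\dist(y,T_\eps(rK_\sigma))\le(1+b)\delta$. Letting
$\eps=\eps_j\to0$ and then $\delta\to0$ puts $y$ in the compact set
$S(rK_\sigma)$.
\end{proof}

\begin{theorem}[Gaussian rigidity]
\label{thm:rigid}
If a transport from $\gamma_\sigma$ to $\gamma_\tau$ has bounds $(a,b)$ with
$a>0$, then
\begin{equation}
\label{eq:rigid}
 a\le\rho_k\le b\qquad\text{for every }k.
\end{equation}
Consequently, $\log L=\sup_k\abs{\log\rho_k}$, and a mesh-uniformly stable
consistent sampler exists if and only if this supremum is finite. If
$e_k=f_k$ for all $k$, then $\Lambda^\star=\sup_k\abs{\log\rho_k}$.
\end{theorem}

\begin{proof}
The map $S$ of Lemma~\ref{lem:blow} is a bi-Lipschitz bijection from $K_\sigma$
to $K_\tau$. The sphere of radius $\tau_k$ in
$\operatorname{span}\{f_1,\dots,f_k\}$ lies in $K_\tau$. Apply the Borsuk--Ulam
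theorem to the first $k-1$ coordinates of $S^{-1}$ on this sphere. We obtain
$y$ with $\norm y=\tau_k$ such that the points $x^\pm=S^{-1}(\pm y)$ agree in
those coordinates. Hence
\[
 2\tau_k\le b\norm{x^+-x^-}\le b\sigma_k\abs{x^+-x^-}_\sigma\le2b\sigma_k .
\]
Exchanging $S$ and $S^{-1}$ gives $\sigma_k\le\tau_k/a$. This proves
\eqref{eq:rigid}. The linear transport attains the resulting bound on $L$, and
Theorem~\ref{thm:reach} gives the criterion for samplers.

Suppose that the bases coincide and that $B=\operatorname{diag}(\log\rho_k)$ is
bounded. The orthogonal projections $\Pi_m$ onto $\Hm$ converge strongly to
$I$, so $e^{\Pi_mB\Pi_m}\to e^B$ strongly. The fields $w_m=\Pi_mB|_{\Hm}$ thus
form a consistent sampler with $\Lambda(w_m)\le\norm B$.
\end{proof}

\begin{remark}[Perturbed Gaussians]
The proof of \eqref{eq:rigid} uses the laws only through their full support
and \eqref{eq:ldp}. By H\"older's inequality, \eqref{eq:ldp} survives
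multiplication by a density that lies, together with its reciprocal, in every
$L^q$ with $q<\infty$. So \eqref{eq:rigid} holds for such perturbations of
either law.
\end{remark}

\section{One-sided stability and folding}

By Theorem~\ref{thm:reach}, the one-sided problem is to determine $L_+$. We
compare it with the volume ratio
\[
 V=\sup_n(\rho_1\cdots\rho_n)^{1/n}.
\]

\subsection{Targets with uniform coefficients}

The first obstruction applies to any target. Its proof uses the reverse
water-filling decomposition from rate--distortion theory \cite{cover}.

\begin{lemma}[Entropy of a Lipschitz image]
\label{lem:entropy}
Let $T:\Hsp\to\R^n$ be $b$-Lipschitz, and suppose that $Y=T(X_0)$ has finite
differential entropy. Then
$h(Y)\le\sum_{k\le n}\log(\sqrt{2\pi e}\,b\sigma_k)$. In particular,
$L_+\ge V$ when $\mu_1=\gamma_\tau$.
\end{lemma}

\begin{proof}
Write $X_0=Z+W$, where $Z,W$ are independent Gaussians with diagonal
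covariances $(\sigma_k^2-\sigma_n^2)_+$ and $\min\{\sigma_k^2,\sigma_n^2\}$.
Data processing gives
$I(Y;Z)\le I(X_0;Z)=\sum_{k\le n}\log(\sigma_k/\sigma_n)$. The Gaussian
Poincar\'e inequality for $W$ gives
$\operatorname{Cov}(Y\mid Z)\le b^2\sigma_n^2I$, so
$h(Y\mid Z)\le n\log(\sqrt{2\pi e}\,b\sigma_n)$. Add the two bounds. For the
last claim, apply the result to the first $n$ coordinates of a transport.
\end{proof}

\begin{theorem}[Volume criterion]
\label{thm:box}
Let $\mu_1=\nu_\tau:=\Law(\sum_k\tau_ku_kf_k)$, where the $u_k$ are independent
and uniform on $[0,1]$. Then
\[
 V/\sqrt{2\pi e}\le L_+\le32V .
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:entropy}. For the upper bound, rescale the
target so that $V=1$. We transform uniform laws on boxes by $1$-Lipschitz
maps, and we describe a box by its side lengths. Any side can be shortened.
If $\lambda\ge1$ and $4\lambda\ell'\le\ell$, two further moves are available:
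\begin{equation}
\label{eq:moves}
 (\ell,\ell')\to\Bigl(\frac{\ell}{20\lambda},\lambda\ell'\Bigr),
 \qquad
 (\ell,\ell')\to\Bigl(\frac\ell\lambda,\frac{\lambda\ell'}{20}\Bigr).
\end{equation}
For the first, let $N=\lceil4\lambda\rceil\le5\lambda$ and
$\chi(u)=2\dist(u,\mathbb Z)$, and use
\[
 (\ell u,\ell'v)\mapsto
 \Bigl(\frac{\ell}{20\lambda}\,\chi(Nu),\ \lambda\ell'\chi(u+v/N)\Bigr),
 \qquad u,v\in[0,1].
\]
Given $Nu$ modulo one, $u$ is uniform on $N$ equally spaced points, so $u+v/N$
is uniform modulo one. The image law is therefore uniform. The three nonzero
Jacobian entries have absolute values $N/(10\lambda)$, $2\lambda\ell'/\ell$,
and $2\lambda/N$. Each is at most $1/2$, so the map is $1$-Lipschitz. The
second move is a shortening if $\lambda\le20$. Otherwise it is the first move
with parameter $\lambda/20$.

Each move loses a factor $20$, and we may choose which side bears the loss. We
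arrange that no side bears it twice. Fix $n$ and start with nominal lengths
$s_k=\sigma_k$, $k\le n$. We maintain a box whose $k$th side is
\[
 80s_k\ \text{ if }s_k>\tau_k,\qquad
 20s_k\ \text{ if }s_k<\tau_k,\qquad
 \tau_k\ \text{ if }s_k=\tau_k .
\]
Applying the normal distribution function to each of the first $n$
coordinates produces the initial box from $\gamma_\sigma$, with Lipschitz
constant at most $80/\sqrt{2\pi}<32$.

Let $k$ be the first index with $s_k<\tau_k$. All earlier steps involve only
indices at most $k$ and preserve the product of their nominal lengths. Hence
$\prod_{i\le k}s_i=\prod_{i\le k}\sigma_i\ge\prod_{i\le k}\tau_i$, and some
$j<k$ has $s_j>\tau_j$. Put $\lambda=\min\{s_j/\tau_j,\tau_k/s_k\}$ and replace
$(s_j,s_k)$ by $(s_j/\lambda,\lambda s_k)$. The moves \eqref{eq:moves} apply to
the old sides $(80s_j,20s_k)$, since $\lambda s_k\le\tau_k\le\tau_j\le s_j$. Use
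the first move if $\lambda=s_j/\tau_j$ and the second otherwise. After
shortening, the box again has the prescribed sides.

Each step makes at least one more nominal length equal to its target. After at
most $n$ steps, $s_k\ge\tau_k$ for all $k\le n$, and we shorten the box to
$(\tau_1,\dots,\tau_n)$. Let $n\to\infty$ and apply Lemma~\ref{lem:limit}.
\end{proof}

\subsection{The additional cost of Gaussian tails}

For a Gaussian target, Lemma~\ref{lem:entropy} gives
$\prod_{k\le n}(\rho_k/b)\le1$. The tails force every factor larger than one
to be counted twice.

\begin{theorem}[Quadratic cost of widening]
\label{thm:square}
If there is a $b$-Lipschitz transport from $\gamma_\sigma$ to $\gamma_\tau$,
then
\begin{equation}
\label{eq:square}
 \prod_{k\le n}\max\bigl\{\rho_k/b,\ (\rho_k/b)^2\bigr\}\le9^n
 \qquad\text{for every }n.
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\sigma$ by $b\sigma$, assume $b=1$. Take $S$ from
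Lemma~\ref{lem:blow}. Then $\abs{S(z)}_\tau\le\abs z_\sigma$ for all $z$. Every
$y\in\operatorname{span}\{f_1,\dots,f_n\}$ has a \emph{lift}, meaning a point
$x$ with $S(x)=y$ and $\abs x_\sigma=\abs y_\tau$. We show that lifts are
confined to a thinner ellipsoid than this equality alone would indicate.

For $t>0$, coordinatewise minimization gives
\[
 \sum_k\frac{x_k^2}{\sigma_k^2+t}
 =\inf_z\Bigl\{\abs z_\sigma^2+\frac{\norm{x-z}^2}t\Bigr\}
 \ge\inf_z\Bigl\{\abs{S(z)}_\tau^2+\frac{\norm{y-S(z)}^2}t\Bigr\}
 \ge\sum_k\frac{y_k^2}{\tau_k^2+t}.
\]
Subtracting this from $\abs x_\sigma^2=\abs y_\tau^2$ yields
\begin{equation}
\label{eq:lift}
 \sum_k\frac{x_k^2}{\sigma_k^2}\,\omega(\sigma_k^{-2})
 \le\sum_k\frac{y_k^2}{\tau_k^2}\,\omega(\tau_k^{-2})
\end{equation}
for $\omega(u)=\omega_t(u):=tu/(1+tu)$. The inequality also holds for
$\omega=1$. Dividing by $t$ and letting $t\downarrow0$ gives it for
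$\omega(u)=u$.

We extend \eqref{eq:lift} by a standard step from interpolation theory
\cite[Section~5.4]{bergh}. Suppose that $\omega>0$ is nondecreasing and
$\omega(u)/u$ is nonincreasing. Then
$\overline\omega(u)=\inf_{v>0}(1+u/v)\omega(v)$ is concave and nondecreasing,
with $\omega\le\overline\omega\le2\omega$. By concavity,
$\overline\omega(u)=c_0+c_1u+\int\min\{1,tu\}\,\eta(\mathrm dt)$ for some
$c_0,c_1\ge0$ and some positive measure $\eta$. Since
$\omega_t(u)\le\min\{1,tu\}\le2\omega_t(u)$, inequality \eqref{eq:lift} holds
for $\omega$ with a factor $4$ on the right.

Let $D$ be the union of the intervals $(\sigma_k,\tau_k)$ over those $k\le n$
with $\rho_k>1$. It is disjoint from every interval $(\tau_j,\sigma_j)$ with
$\rho_j<1$. Indeed, a common point would give both $\sigma_k<\sigma_j$ and
$\tau_j<\tau_k$, contradicting monotonicity. Choose $\psi>0$ on $(0,\infty)$ so
that $\log\psi$ is a continuous piecewise linear function of $\log s$, with
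slope $2$ on $D$ and slope $1$ elsewhere. Then
\begin{equation}
\label{eq:psi}
 \psi(\tau_k)/\psi(\sigma_k)=\max\{\rho_k,\rho_k^2\}\qquad(k\le n).
\end{equation}
The function defined by $\omega(s^{-2})=s^2/\psi(s)^2$ has logarithmic slope
$0$ or $1$, so the preceding paragraph applies and gives
\[
 \sum_k\frac{x_k^2}{\psi(\sigma_k)^2}\le4\sum_{k\le n}\frac{y_k^2}{\psi(\tau_k)^2}.
\]
Thus, if $E$ is the ellipsoid with semiaxes $d_k=2\psi(\sigma_k)$, then $S(E)$
contains the $n$-dimensional ellipsoid with semiaxes
$\psi(\tau_1),\dots,\psi(\tau_n)$.

Let $E_n$ be the projection of $E$ onto the first $n$ coordinates. Balls of
radius $d_n/2$ about a maximal $d_n$-separated subset of $E_n$ have disjoint
interiors and lie in $\frac32E_n$. This subset therefore has at most
$3^n\prod_{k\le n}(d_k/d_n)$ points. Balls of radius $\sqrt2\,d_n$ about these
points cover $E$, and equally many balls of that radius cover $S(E)$.
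Comparing $n$-dimensional volumes gives
$\prod_{k\le n}\psi(\tau_k)\le(6\sqrt2)^n\prod_{k\le n}\psi(\sigma_k)$. Now use
\eqref{eq:psi}.
\end{proof}

\subsection{A spiral transport}

The next construction attains the exponent two. The long coordinate selects a
position along a spiral, and the short coordinate fills the gap between
consecutive turns.

\begin{proposition}[Spiral transport]
\label{prop:spiral}
For all $\sigma_1\ge\sigma_2>0$, some $C$-Lipschitz map of $\R^2$ sends
$\mathcal N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2))$ to
$\mathcal N(0,\tau^2I)$, where $\tau=(\sigma_1\sigma_2^2)^{1/3}$.
\end{proposition}

\begin{proof}
Put $\eps=(\sigma_2/\sigma_1)^{1/3}\le1$. We construct a $C^1$ map $G$ of
$\R^2=\mathbb C$ that preserves the standard Gaussian and satisfies
\begin{equation}
\label{eq:spiral}
 \abs{\partial_1G}\le C\eps^{-2},\qquad\abs{\partial_2G}\le C\eps .
\end{equation}
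Since $\tau/\sigma_1=\eps^2$ and $\tau/\sigma_2=1/\eps$, the required map is
$\tau G(x_1/\sigma_1,x_2/\sigma_2)$.

\emph{Construction.}
Let $r(s)=\eps^{-1}(e^{\eps^2s}-1)_+$ and $Q=r^2/2$. The function $Q$ is convex
and $C^1$, and $r'=\eps+\eps^2r$ on $(0,\infty)$. Let $R$ be the modulus of a
standard planar Gaussian, let $U$ be independent and uniform on $[0,1]$, and
set $\Theta=r^{-1}(R)-U$. Modulo one, $\Theta$ is uniform and independent of
$R$. Hence $Re^{2\pi i\Theta}$ is standard Gaussian. On $(-1,\infty)$, the
density and upper tail of $\Theta$ are
\[
 p(s)=e^{-Q(s)}-e^{-Q(s+1)}>0,\qquad M(s)=\int_s^{s+1}e^{-Q(t)}\dd t .
\]
Given $\Theta=s$, the law of $R$ is its original law conditioned on
$(r(s),r(s+1))$. Let $F$ be the standard normal distribution function. We
generate $\Theta$ and then $R$ by their quantile maps:
\[
 M(s)=1-F(g_1),\qquad
 e^{-R^2/2}=(1-u)e^{-Q(s)}+ue^{-Q(s+1)},\qquad u=F(g_2).
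\]
Here $R>0$, so $G(g_1,g_2)=Re^{2\pi is}$ is $C^1$. By construction it preserves
the standard Gaussian.

\emph{Derivatives.}
Write $r_0=r(s)$, $r_1=r(s+1)$, and
\[
 h=e\,(\eps+\eps^2r_0),\qquad z=\frac{R^2-r_0^2}2,\qquad
 \Delta=\frac{r_1^2-r_0^2}2 .
\]
We have $r'\le h$ on $[s,s+1]$, so $r_1\le r_0+h$ and $0<z<\Delta\le r_1h$.
Also $e^{-z}=1-u(1-e^{-\Delta})$ and $p(s)=e^{-Q(s)}(1-e^{-\Delta})$. The
profile $J=F'\circ F^{-1}$ satisfies $J(v)=J(1-v)$ and the Mills-ratio bound
\begin{equation}
\label{eq:profile}
 J(v)\le Cv\sqrt{\log(e/v)} .
\end{equation}
The right side increases on $(0,1]$ and is at most $Cv^{2/3}$.

The weights $w_0=(1-u)e^{(R^2-r_0^2)/2}$ and $w_1=ue^{(R^2-r_1^2)/2}$ sum to
one, and $w_0e^{r_0^2/2}+w_1e^{r_1^2/2}=e^{R^2/2}$. Jensen's inequality gives
$w_0r_0+w_1r_1\le R$. Therefore
$0\le R\,\partial_sR=w_0Q'(s)+w_1Q'(s+1)\le hR$. Differentiating the quantile
relations now gives
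\begin{equation}
\label{eq:derivatives}
 \abs{\partial_1G}\le(h+2\pi r_1)\frac{J(M(s))}{p(s)},\qquad
 R\abs{\partial_2G}=J(u)\,e^z(1-e^{-\Delta}).
\end{equation}

\emph{Outer region: $\eps r_0\ge1$.}
Here $h\le C\eps^2r_0$, $r_1\le Cr_0$, and
$1\le(\eps r_0)^2\le Q'(s)\le\Delta\le C(\eps r_0)^2$. Since $1-u\le e^{-z}$,
\eqref{eq:profile} gives $J(u)\le Ce^{-z}\sqrt{1+z}$. Hence
$R\abs{\partial_2G}\le C\sqrt{1+\Delta}\le C\eps R$. Convexity of $Q$ gives
$M(s)\le e^{-Q(s)}(\eps r_0)^{-2}$, so
\[
 J(M(s))\le\frac{Ce^{-Q(s)}}{(\eps r_0)^2}
   \sqrt{1+r_0^2/2+2\log(\eps r_0)}
 \le\frac{Ce^{-Q(s)}}{\eps^2r_0}.
\]
As $p(s)\ge e^{-Q(s)}/2$, \eqref{eq:derivatives} gives
$\abs{\partial_1G}\le C\eps^{-2}$.

\emph{Inner region: $\eps r_0<1$.}
Here $h\le C\eps$ and $\Delta\le C$. From $J(u)\le C\sqrt u$ and
$u(1-e^{-\Delta})=1-e^{-z}\le z$, we get $R\abs{\partial_2G}\le C\sqrt{z\Delta}$.
Moreover, $R-r_0\le\min\{h,R\}$, so
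\[
 z\Delta\le R(R-r_0)\,h(r_0+h)\le2R^2h^2 .
\]
Thus $\abs{\partial_2G}\le C\eps$. For the first derivative, note that
$p(s)\ge c\Delta e^{-Q(s)}$. If $s\ge0$, then $r_1-r_0\ge\eps$, whence
$\Delta\ge\eps r_1/2$ and $h\le Cr_1$. Also $M(s)\le e^{-Q(s)}$, so
$J(M(s))\le Ce^{-Q(s)}/\eps$. These bounds give
$\abs{\partial_1G}\le C\eps^{-2}$. If $-1<s<0$, then $r_0=0$ and
$r_1\asymp\eps(1+s)$. It follows that $p(s)\asymp\eps^2(1+s)^2$ and
$1-M(s)\asymp\eps^2(1+s)^3$. The bound $J(M)\le C(1-M)^{2/3}$ gives
$\abs{\partial_1G}\le C\eps^{1/3}$. This completes the proof of
\eqref{eq:spiral}.
\end{proof}

\begin{theorem}[Two modes]
\label{thm:plane}
For Gaussians $\gamma_\sigma,\gamma_\tau$ on $\R^2$,
\[
 \frac B4\le L_+\le CB,\qquad
 B=\min\Bigl\{\max\{\rho_1,\rho_2\},\
       \frac{\tau_1}{(\sigma_1\sigma_2^2)^{1/3}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
For the upper bound, use either the linear transport, or a dilated spiral onto
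$\mathcal N(0,\tau_1^2I)$ followed by a linear contraction.

For the lower bound, rescale so that $\tau_1=1$ and a given transport is
$1$-Lipschitz. We must show $B\le4$. Lemma~\ref{lem:entropy} gives
$\rho_1\le1$, so we may assume $\rho_2>4$. Then $\sigma_2<\tau_2/4\le1/4$. We
apply \eqref{eq:lift} with $\omega(u)=u$ to three lifts. A lift $x$ of
$(0,\tau_2)$ has $\abs{x_2}\le\sigma_2^2/\tau_2\le\sigma_2/4\le1/16$. Since
$\abs x_\sigma=1$, we have $\abs{x_1}=r\sigma_1$ for some $r\in[1/2,1]$. Lifts
$x^\pm$ of $(\pm r,0)$ have $\abs{x_2^\pm}\le r\sigma_2^2\le1/16$, and hence
$r\sigma_1(1-\sigma_2^2)\le\abs{x_1^\pm}\le r\sigma_1$. Two of these three
points have first coordinates of the same sign. Their distance is at most
$r\sigma_1\sigma_2^2+1/8$, while their images under $S$ are at least $r$ apart.
Thus $\sigma_1\sigma_2^2\ge3/4$, and $B\le4$.
\end{proof}

\subsection{Sources for which folding helps}

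Call $\sigma$ \emph{doubling} if $\kappa:=\sup_k\sigma_k/\sigma_{2k}<\infty$.
Power-law spectra are doubling, whereas exponentially decaying spectra are
not.

\begin{theorem}[Doubling dichotomy]
\label{thm:doubling}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
 \item If $\sigma$ is doubling, then every Gaussian target $\gamma_\tau$
 satisfies $\kappa^{-3}\sup_k\rho_k\le L_+\le\sup_k\rho_k$.
 \item Otherwise, some Gaussian target has $\Lambda_+^\star=0$ and
 $\sup_k\rho_k=\infty$. It is a limit of laws generated by nonexpansive flows,
 but it is not a bounded linear image of the source.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), $\sigma_k\le\kappa^{1+\log_2(n/k)}\sigma_n$ for $k\le n$. Since
$n^n/n!\le e^n$, we obtain
$(\sigma_1\cdots\sigma_n)^{1/n}\le\kappa^3\sigma_n$. Hence
$\tau_n\le(\tau_1\cdots\tau_n)^{1/n}\le\kappa^3V\sigma_n$, and
Lemma~\ref{lem:entropy} gives the lower bound. The linear transport gives the
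upper bound.

In case (ii), the ratios $\sigma_n/\sigma_{2n-N}$, $n>N$, are unbounded for
each fixed $N\ge0$. Otherwise, applying a bound twice would bound
$\sigma_n/\sigma_{4n-3N}$, and hence $\sigma_n/\sigma_{2n}$ for $n>2N$.
Starting with $N_0=0$, we can therefore choose $n_j>N_{j-1}$ and
$N_j=2n_j-N_{j-1}$ so that $\sigma_{n_j}\ge j^3\sigma_{N_j}$. Set
\[
 \tau_k=j\sigma_{N_j}\qquad(N_{j-1}<k\le N_j).
\]
On this block $\tau_k\le\sigma_{n_j}$. It follows that $\tau$ is nonincreasing
and $\sum_k\tau_k^2\le2\sum_k\sigma_k^2$. Also $\rho_{N_j}=j\to\infty$.

Pair the two halves of each block, and contract each pair linearly to standard
deviations $(j^3\sigma_{N_j},\sigma_{N_j})$. Proposition~\ref{prop:spiral} maps
it to standard deviations $(j\sigma_{N_j},j\sigma_{N_j})$. The planes are
orthogonal, so the product of these maps over finitely many blocks is
$C$-Lipschitz. Lemma~\ref{lem:limit} gives $L_+\le C$. Replace $\tau$ by
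$\tau/C$ and apply Theorem~\ref{thm:reach}.
\end{proof}

The samplers in (ii) match the target only in the limit, and this is
necessary. The next statement covers every admissible population target of
\cite{shikhman} on $[0,1]$, whatever the interpolation, because the flow of
such a target reproduces the reconstructed marginals.

\begin{corollary}[Exact finite samplers cannot fold]
\label{cor:exact}
If admissible fields $w_m$ generate exactly $(A_m)_\#\gamma_\tau$, then
$\liminf_me^{\Lambda_+(w_m)}\ge\sup_k\rho_k$.
\end{corollary}

\begin{proof}
The map $\Phi^{w_m}$ is a bi-Lipschitz transport between nondegenerate
Gaussians on $\Hm$. By \eqref{eq:gronwall} and \eqref{eq:rigid}, the ratio of
their $k$th standard deviations is at most $e^{\Lambda_+(w_m)}$. These standard
deviations are the singular values of $A_mC_i^{1/2}$, where $C_0,C_1$ are the
source and target covariances. Since $C_i^{1/2}$ is compact,
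$A_mC_i^{1/2}\to C_i^{1/2}$ in norm, so the ratio tends to $\rho_k$.
\end{proof}

\section{Gaussian tests}

\subsection{Mismatched power laws}

Let $\sigma_k=k^{-\alpha}$ and $\tau_k=k^{-\beta}$, with distinct
$\alpha,\beta>1/2$. Theorem~\ref{thm:rigid} gives $\Lambda^\star=\infty$. To
measure the remaining error, let $\mathcal E(\overline\Lambda)$ be the infimum
of $\liminf_mW_2(\widehat\mu_m,\gamma_\tau)$ over samplers with
$\sup_m\Lambda(w_m)\le\overline\Lambda$.

\begin{proposition}[Stability--accuracy tradeoff]
\label{prop:power}
For $\overline\Lambda\ge4$, with constants depending only on $\alpha,\beta$,
\[
 \mathcal E(\overline\Lambda)\asymp
 \exp\Bigl(-\frac{\beta-1/2}{\abs{\alpha-\beta}}\,\overline\Lambda\Bigr).
\]
\end{proposition}

\begin{proof}
For the upper bound, let
$n=\lfloor e^{(\overline\Lambda-4)/\abs{\alpha-\beta}}\rfloor$. Put
$\tau_k'=\tau_k$ for $k\le n$ and $\tau_k'=n^{\alpha-\beta}k^{-\alpha}$ for
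$k>n$. Then $\sup_k\abs{\log(\tau_k'/\sigma_k)}\le\overline\Lambda-4$, so
Theorem~\ref{thm:reach} gives a sampler for $\gamma_{\tau'}$ with exponent at
most $\overline\Lambda$. Coupling coefficients gives
$W_2(\gamma_{\tau'},\gamma_\tau)\le Cn^{1/2-\beta}$.

For the lower bound, let $q_n(\mu)$ be the $W_2$ distance from $\mu$ to the set
of laws with at most $2^n$ support points. This function is $1$-Lipschitz in
$W_2$. For laws on $\Hm$, the support points may be taken in $\Hm$ by
orthogonal projection. Thus \eqref{eq:gronwall} shows that $q_n(\widehat\mu_m)$
and $q_n((A_m)_\#\gamma_\sigma)$ agree within a factor $e^{\overline\Lambda}$.
Luschgy and Pag\`es \cite{luschgy} proved that a Gaussian with covariance
eigenvalues $k^{-2\alpha}$ has $q_n\asymp n^{1/2-\alpha}$. Letting
$m\to\infty$, we obtain for every $n\ge1$
\[
 \mathcal E(\overline\Lambda)\ge n^{1/2-\beta}
 \max\bigl\{c-Ce^{\overline\Lambda}n^{\beta-\alpha},\
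            ce^{-\overline\Lambda}n^{\beta-\alpha}-C\bigr\}.
\]
Take $n=\lceil C'e^{\overline\Lambda/\abs{\alpha-\beta}}\rceil$ with $C'$ large.
Use the first entry of the maximum if $\alpha>\beta$ and the second if
$\alpha<\beta$.
\end{proof}

\subsection{Three thresholds for a smooth source}

Let $\sigma_k=e^{-k^2}$ and $\tau_{2j-1}=\tau_{2j}=e^{-(2j-\theta)^2}$, where
$0\le\theta\le1$. The target equalizes consecutive pairs of modes, and
$\theta$ sets their common amplitude.

\begin{table}[ht]
\centering
\caption{Parameters for which the paired target is reachable.}
\label{tab:thresholds}
\small
\begin{tabular}{lll}
\toprule
Method & Target & Range of $\theta$\\
\midrule
Two-sided stable sampler & $\gamma_\tau$ & none\\
Bounded linear map & $\gamma_\tau$ & $\theta=0$\\
One-sided stable sampler & $\gamma_\tau$ & $\theta\le1/3$\\
One-sided stable sampler & $\nu_\tau$ & $\theta\le1/2$\\
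\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Exact thresholds]
Each condition in Table~\ref{tab:thresholds} is necessary and sufficient.
\end{proposition}

\begin{proof}
We have $\log\rho_{2j-1}=-4j(1-\theta)+O(1)$ and
$\log\rho_{2j}=4j\theta+O(1)$. This gives the second row and, by
Theorem~\ref{thm:rigid}, the first. It also shows that $V<\infty$ exactly when
$\theta\le1/2$, so Theorem~\ref{thm:box} gives the last row. Finally,
$\log(\rho_{2j-1}\rho_{2j}^2)=4j(3\theta-1)+O(1)$. If $\theta\le1/3$, the
spirals in consecutive coordinate planes are uniformly Lipschitz, and
Lemma~\ref{lem:limit} gives $L_+<\infty$. Conversely, \eqref{eq:square} implies
$\prod_{j\le n}\rho_{2j-1}\rho_{2j}^2\le(81b^3)^n$. This fails for large $n$
when $\theta>1/3$.
\end{proof}

\section{Discussion}

Mesh-uniform stability restricts the source and target before any model is
chosen. For Gaussians, the two-sided assumption can be met exactly when the
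spectra are comparable. A mismatch in power-law exponents forces the
Gr\"onwall factor to grow polynomially in the inverse accuracy, for every
coupling and architecture. One-sided stability admits all targets smoother
than the source. For a Gaussian source with doubling spectrum, it admits no
further Gaussians.

For a nondoubling source, we have not characterized all Gaussian targets with
$L_+<\infty$. The exponent in \eqref{eq:square} is sharp, but that inequality
does not determine $L_+$ up to a universal factor. For example,
$\sigma=(\lambda^2,\lambda^{-4})$ and $\tau=(1,\lambda^{-3})$ satisfy it with
$b=1$, whereas Theorem~\ref{thm:plane} gives $L_+\asymp\lambda$. A full
quantitative criterion must therefore account for gaps in the target spectrum.

Our upper bounds use general Lipschitz fields, and we do not claim that a
particular neural operator realizes them with the same constants. By
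Corollary~\ref{cor:exact}, a method that gains from folding must also give up
exact matching of the Gaussian target at finite resolution.

\end{document}
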